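# A lower bound for cross-validated quantile regression with twice censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volgushev and Dette (2013) select the bandwidth of their quantile regression estimate by leave-one-out cross validation, with product-limit weights computed in $N$ blocks of observations. They leave the theory of this selector open. We analyse it, using interior blocks and a fine grid of bandwidths, in smooth models with a uniform scalar covariate, non-vanishing asymptotic bias and no censoring in the extreme tails of the lifetime.

For $n^{1/4+\varepsilon}\le N\le n^{3/5-\varepsilon}$, the selector is asymptotically optimal if and only if the right censoring time never precedes the left one on the covariate range considered. In this range of $N$, it can lose the rate of convergence if and only if the quantile level exceeds an explicit constant $\tau^*\le 1/2$ of the kernel. For each such level we construct one model in which the selected bandwidth has order $1/N$ whenever $n^{2\varepsilon}\le N\le n^{1-2\varepsilon}$. The squared error then has order $N^{-4}+N/n$, while the best bandwidth gives $n^{-4/5}$. Leaving out whole blocks restores optimality for $n^{3/10+\varepsilon}\le N\le n^{3/5-\varepsilon}$.

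AMS Subject Classification: 62G08, 62N02, 62G20

Keywords and Phrases: quantile regression, twice censored data, cross validation, bandwidth selection, product-limit weights

## 1 Introduction

In the twice censoring model of Patilea and Rolin (2006), a lifetime $T$ is first censored from the right by a variable $R$, and the result is then censored from the left by a variable $L$. Volgushev and Dette (2013) added covariates to this model. They constructed product-limit estimates of the conditional quantiles and proved consistency and weak convergence for deterministic bandwidths.

To choose the bandwidth from the data, they adapted the cross validation method of Abberger (1998). The sample is cut into blocks along the covariate, and a product-limit estimate is computed in each block. Its jumps serve as weights in a leave-one-out criterion. The properties of this selector were left for future research. The present paper asks how far the rate of convergence for deterministic bandwidths carries over to it.

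Earlier work suggests a positive answer. Cross validation is asymptotically optimal in uncensored regression [see Härdle and Marron (1985)] and in density estimation from right censored data [see Marron and Padgett (1987)]. Keleş, van der Laan and Dudoit (2004) proved optimality results for model selection with right censored outcomes. Related criteria are used in censored quantile regression by Leng and Tong (2013) and Volgushev, Wagener and Dette (2014). We are not aware of corresponding theory for twice censored data.

We show that the answer changes when the two types of censoring interact. The weight of an observation is estimated from its neighbours, and these neighbours remain in the leave-one-out fit. Under one-sided censoring the two resulting errors are asymptotically uncorrelated. If $R<L$ has positive probability they are correlated, and the criterion understates the variance of the fit.

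The effect is measured by a number $\theta\ge0$. For a kernel $K$ and short blocks, the variance term of the criterion is multiplied by
$$1-\theta/\tau^*,\qquad \tau^*=\frac{\int K^2}{2K(0)}.$$
We prove the sharp bound $\theta<\tau p$, where $\tau$ is the quantile level and $p$ bounds the probability that $L$ falls in the range of $T$. The factor can therefore be negative exactly when $\tau p>\tau^*$. For the kernel used by Volgushev and Dette, $\tau^*\approx0.354$, so this can happen at the median.

For every $\tau>\tau^*$ we also construct a single smooth model in which the selected bandwidth has the order of the block length, throughout the range $n^{2\varepsilon}\le N\le n^{1-2\varepsilon}$. In this model cross validation attains the optimal rate only if the block length already has the order of the optimal bandwidth.

A similar competition between $\int K^2$ and $K(0)$ is known for cross validation with serially correlated errors, where it is removed by deleting neighbouring observations [see Hart (1991) and Chu and Marron (1991)]. We borrow this remedy. In our setting the observations are independent, and the correlation is created by the weights.

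The lower bounds concern this selector and are not minimax bounds. All results assume smooth densities, a uniform scalar covariate, a non-vanishing bias and no censoring in the extreme tails of $T$. The criterion is restricted to interior blocks and minimized over a fine grid.

Section 2 introduces the estimates and Section 3 states the results. Section 4 evaluates the size of the effect. The proofs are given in the Appendix.

## 2 Model and estimates

Let $(T_i,L_i,R_i,X_i)$, $i=1,\dots,n$, be independent copies of $(T,L,R,X)$, where $T,L,R$ are nonnegative and independent given $X$. Put $S=\min(T,R)$. We observe $X$ and $O=(Y,\delta)$, where $Y=\max(S,L)$ and
$$\delta=0\ \text{ if } L<T\le R,\qquad \delta=1\ \text{ if } L<R<T,\qquad \delta=2\ \text{ if } S\le L .$$
We write $\Delta=I\{\delta=0\}$, and $P_x$, $E_x$ for the law of $O$ given $X=x$ and its expectation. The conditional distribution functions $F_T,F_L,F_R,F_S$ will be continuous, and the argument $x$ is often omitted.

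The functions $H_k(t)=P_x(Y\le t,\delta=k)$ and their sum $H$ satisfy
$$dH_0=F_L(1-F_R)\,dF_T,\quad dH_1=F_L(1-F_T)\,dF_R,\quad dH_2=F_S\,dF_L,\quad H=F_LF_S. \tag{2.1}$$
Fix $\tau\in(0,1)$. Let $q(x)$ be the conditional $\tau$-quantile of $T$, and let $f(x)=f_T(q(x)|x)$ be the conditional density at this point.

### 2.1 The quantile estimate and the choice of the bandwidth

For weights $v_i$ with sum one, put $\hat H_k(t)=\sum_i v_iI\{Y_i\le t,\delta_i=k\}$ and $\hat H=\sum_k\hat H_k$. The product-limit estimates are
$$\hat F_L(t)=\prod_{(t,\infty)}\Big(1-\frac{\hat H_2(ds)}{\hat H(s)}\Big),\qquad 1-\hat F_T(t)=\prod_{[0,t]}\Big(1-\frac{\hat H_0(ds)}{\hat F_L(s-)-\hat H(s-)}\Big), \tag{2.2}$$
with $0/0=0$. The estimate $\hat F_R$ is defined like $\hat F_T$, with $\hat H_1$ in place of $\hat H_0$. We set
$$\hat q=\sup\{t\le\max_iY_i:\hat F_T(t)\le\tau\}.$$

Local linear weights at $x$ with kernel $K$ and bandwidth $h$ give the estimate $\hat q_h(x)$. In our setting these weights are nonnegative with probability tending to one. The rearrangements of Volgushev and Dette (2013) then have no effect, so our results cover both of their estimates. Let $\hat q_h^{-j}$ denote the estimate computed without observation $j$.

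Order the sample by the covariate and cut it into $N$ blocks $\mathcal B_1,\dots,\mathcal B_N$ of $m=n/N$ observations each. We assume that $N$ divides $n$ and call $\ell=1/N$ the block length. For $j\in\mathcal B_k$, let $w_j$ be the jump at $Y_j$ of the estimate $\hat F_T$ with weights $1/m$ on $\mathcal B_k$.

Fix a compact interval $\mathcal I\subset(0,1)$ of positive length, and let $J$ be the union of the blocks whose covariates lie in $\mathcal I$. With $\rho_\tau(u)=u(\tau-I\{u<0\})$, the criterion is
$$CV(h)=\frac1N\sum_{j\in J}w_j\,\rho_\tau\big(Y_j-\hat q_h^{-j}(X_j)\big). \tag{2.3}$$
This is the proposal in Section 4 of Volgushev and Dette (2013), with blocks of equal size and the customary exclusion of the boundary. We denote by $\hat h$ a minimizer of (2.3) over a grid $\mathcal H_n$.

The loss associated with (2.3) is the quadratic approximation to the excess check loss,
$$ASE(h)=\frac1{2n}\sum_{j\in J}f(X_j)\big(\hat q_h(X_j)-q(X_j)\big)^2 .$$
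A selector $\hat h$ is *asymptotically optimal* if $ASE(\hat h)/\min_{h\in\mathcal H_n}ASE(h)\to1$ in probability.

### 2.2 Influence functions

Define
$$\omega(t|x)=\frac1{F_L(t|x)(1-F_R(t|x))},\qquad \hat\omega(t)=\frac1{\hat F_L(t-)(1-\hat F_R(t-))}.$$
Lemma B.1 shows that the jump of $\hat F_T$ at $Y_i$ is $v_i\Delta_i\hat\omega(Y_i)$, and that $\hat\omega(t)$ has the influence function
$$\zeta_x(t,O)=\omega(t)\Big\{\chi(t,O)+\frac{I\{\delta=1,Y<t\}}{A(Y)}+\int_0^t\frac{F_L(s)(\chi(s,O)-1)+I\{Y\le s\}}{A(s)^2}\,dH_1(s)\Big\}. \tag{2.4}$$
Here $A=F_L-H=F_L(1-F_S)$ and
$$\chi(t,O)=\frac{I\{\delta=2,Y\ge t\}}{H(Y)}-\int_t^\infty\frac{I\{Y\le s\}}{H(s)^2}\,dH_2(s).$$

With $\varphi_x(t)=I\{t\le q(x)\}-\tau$, the influence function of $\hat F_T(q(x))$ is
$$\xi_x=g_x+\pi_x,\qquad g_x(O)=\Delta\varphi_x(Y)\omega(Y|x),\qquad \pi_x(O)=\int\varphi_x(t)\zeta_x(t,O)\,H_0(dt|x). \tag{2.5}$$
The term $\pi_x$ comes from estimating the weights. The central quantities of this paper are
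$$\sigma^2(x)=E_x\xi_x^2,\qquad D(x)=E_x[\pi_x\xi_x],\qquad \theta=\frac{\int_{\mathcal I}D(x)/f(x)\,dx}{\int_{\mathcal I}\sigma^2(x)/f(x)\,dx}. \tag{2.6}$$

To describe the bias, put $\ddot\xi(x)=\partial_y^2E_y\xi_x|_{y=x}$, define $\ddot\pi(x)$ in the same way, and let
$$b(x)=-\frac{\ddot\xi(x)}{2f(x)}\int u^2K(u)\,du .$$
Finally, set
$$B=\frac12\int_{\mathcal I}fb^2,\qquad V=\frac12\int K^2\int_{\mathcal I}\frac{\sigma^2}{f},\qquad \Xi=\frac1{24}\int_{\mathcal I}b\,\ddot\pi .$$

## 3 Main results

The following conditions are assumed throughout. The number $\varepsilon\in(0,1/10)$ is fixed and may be arbitrarily small.

- **(D1)** $X$ is uniform on $[0,1]$. The conditional densities of $T,L,R$ vanish outside a compact interval and are three times continuously differentiable in $(t,x)$. Moreover, $f(x)>0$ on $[0,1]$.
- **(D2)** There are $0<t_0<t_1<t_2<t_3$ such that $T\in[t_0,t_3]$, $L\in[0,t_0]\cup[t_1,t_2]$ and $R\in[t_1,t_2]\cup[t_3,\infty)$. The events $\{T<t_1\}$, $\{T>t_2\}$, $\{L\le t_0\}$ and $\{R\ge t_3\}$ have positive conditional probability for every $x\in[0,1]$.
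- **(D3)** $B>0$.
- **(K)** $K$ is a symmetric density of bounded variation with support $[-1,1]$, on which it is bounded away from zero. It is continuous at $0$ and attains its maximum there.
- **(B1)** The grid $\mathcal H_n$ has $n^{o(1)}$ elements and runs from $n^{-1+\varepsilon}$ to $n^{-\varepsilon}$. The largest ratio of neighbouring elements tends to one.
- **(B2)** $n^{2\varepsilon}\le N\le n^{1-2\varepsilon}$.

Under (D2) all censored observations lie in $[t_1,t_2]$, and the functions in Section 2.2 are bounded on the sample space. The effects found below are therefore not caused by unstable tails.

We write $Z_n\asymp_P z_n$ if $Z_n/z_n$ and its reciprocal are both $O_P(1)$.

### 3.1 Asymptotic behaviour of the selected bandwidth

Let
$$M_n(h)=Bh^4+\frac V{nh},$$
which is minimal at $h_0=(V/(4Bn))^{1/5}$. Define
$$\tau^*=\frac{\int K^2}{2K(0)}\le\frac12,\qquad \kappa(u)=\frac1{K(0)}\int_0^1\!\!\int_0^1K(u(v-v'))\,dv\,dv' .$$
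The function $\kappa$ is continuous on $[0,\infty)$, with $\kappa(0)=1$ and $0\le\kappa(u)\le\min\{1,1/(K(0)u)\}$.

For small numbers of blocks we will use an additional condition, which holds in Example 3.4 below.

- **(P)** $\Psi(y,x):=E_y[\Delta\varphi_y(Y)\omega(Y|x)]=0$ for all $x,y$.

**Theorem 3.1.** *The following statements hold uniformly in $h\in\mathcal H_n$.*

1. $ASE(h)=M_n(h)(1+o_P(1))$.
2. *Suppose that $N\ge n^{1/4+\varepsilon}$ or that (P) holds. Then, with a random variable $CV_0$ not depending on $h$,*
$$CV(h)=CV_0+Bh^4+\frac V{nh}\Big\{1-\frac\theta{\tau^*}\kappa\Big(\frac\ell h\Big)\Big\}+\Xi\,\ell^2h^2+o_P\big(M_n(h)+M_n(\ell)\big). \tag{3.1}$$
3. *If*
$$n^{1/4+\varepsilon}\le N\le n^{3/5-\varepsilon}, \tag{3.2}$$
*the last two terms of (3.1) can be replaced by $o_P(M_n(h))$.*

In particular, the best bandwidth gives a loss of order $n^{-4/5}$. The next result describes the loss at $\hat h$.

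**Theorem 3.2.**

1. *Under (3.2), $\hat h$ is asymptotically optimal if and only if $P(R<L,\ X\in\mathcal I)=0$.*
2. *Under (3.2), if $\varrho=1-\theta/\tau^*>0$, then*
$$\frac{\hat h}{h_0}\stackrel P\longrightarrow\varrho^{1/5},\qquad \frac{ASE(\hat h)}{\min_{h\in\mathcal H_n}ASE(h)}\stackrel P\longrightarrow\frac{4\varrho^{-1/5}+\varrho^{4/5}}5. \tag{3.3}$$
3. *If $N\ge n^{1/4+\varepsilon}$ and $\theta>\tau^*$, then $\hat h\asymp_P1/N$ and $ASE(\hat h)\asymp_PN/n$.*

The first part covers one-sided censoring. Its condition says that, for covariates in $\mathcal I$, the data also follow the double censoring model of Turnbull (1974).

### 3.2 A sharp bound for the parameter $\theta$

Fix $x$, let $\Lambda_T$ and $\Lambda_R$ be the conditional cumulative hazard functions, and put
$$\alpha(s)=\int_0^s\frac{F_T\wedge\tau-\tau F_T}{1-F_S}\,d\Lambda_R,\qquad \beta(s)=(1-\tau)\int_0^{s\wedge q}\frac{d\Lambda_T}{1-F_S}\qquad(s\le t_3).$$

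**Theorem 3.3.**

1. *For every $x$,*
$$\sigma^2=(1-\tau)\beta(q)+\int_{t_1}^{t_2}\Big\{(1-\tau)\beta-\beta^2\frac{1-F_S}{F_S}\Big\}\frac{dF_L}{F_L^2},\qquad D=\int_{t_1}^{t_2}\alpha\beta\,\frac{1-F_S}{F_S}\,\frac{dF_L}{F_L^2}. \tag{3.4}$$
*In particular $D(x)\ge0$, with equality if and only if $P(R<L|X=x)=0$.*
2. *Let $p\in(0,1)$. If $P(L>t_0|X=x)\le p$ for all $x$, then $0\le\theta<\tau p$. Every value in $(0,\tau p)$ is attained by a model of this class.*

Under (3.2), Theorems 3.2 and 3.3 give an exact threshold for this class. If $\tau p\le\tau^*$, the selector retains the rate $n^{-4/5}$ in every model. If $\tau p>\tau^*$, it loses a power of $n$ in some model. The second part of Theorem 3.3 rests on the following construction.

**Example 3.4.** Let $T$ be independent of $X$, with a smooth density that is positive exactly on $(t_0,t_1)\cup(t_2,t_3)$. Let $p_0=P(T<t_1)\in(\tau,1)$. Choose constants $c_0,c_L,c_R>0$ such that
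$$u_L(x)=c_L(1+c_0x)<1,\qquad u_R(x)=c_R(1+c_0x)<1\qquad\text{on }[0,1].$$
Given $X=x$, the censoring variables are distributed as follows.

- $L$ lies in $[0,t_0]$ with probability $u_L(x)$, and otherwise in the upper half of $[t_1,t_2]$.
- $R$ lies in $[t_3,t_3+1]$ with probability $u_R(x)$, and otherwise in the lower half of $[t_1,t_2]$.

On each of these four intervals we use a fixed smooth density with compact support in the interior.

Put $z=1-(1-p_0)u_R$. It is shown in the Appendix that (D1)–(D3) and (P) hold, that $\Xi<0$, and that
$$\sigma^2=\tau(1-\tau)+\frac{1-u_L}{u_L}\,\frac{\tau(z-\tau)}z,\qquad D=\frac{1-u_L}{u_L}\,\frac{\tau^2(z-p_0)}z. \tag{3.5}$$

### 3.3 A lower bound for short and long blocks, and a remedy

One might hope to avoid the problem by using fewer blocks. The next theorem shows that the same model defeats both short and long blocks.

**Theorem 3.5.** *Let $\tau>\tau^*$. There is a model as in Example 3.4, not depending on $n$ or $N$, such that for every sequence $N$ satisfying (B2)*
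$$\hat h\asymp_P\frac1N,\qquad ASE(\hat h)\asymp_P\frac1{N^4}+\frac Nn .$$
*In particular, $ASE(\hat h)=O_P(n^{-4/5})$ if and only if $N$ has the exact order $n^{1/5}$.*

For short blocks, the criterion rewards a fit that reproduces the noise of the block estimates. For long blocks, it rewards a fit that reproduces their bias.

To remove the first effect, replace $\hat q_h^{-j}$ in (2.3) by the estimate computed without the whole block containing $j$. Let $\tilde h$ minimize the resulting criterion over $\{h\in\mathcal H_n:h\ge\ell\log n\}$.

**Theorem 3.6.** *If $n^{3/10+\varepsilon}\le N\le n^{3/5-\varepsilon}$, then $\tilde h$ is asymptotically optimal for every $\tau\in(0,1)$ and every model satisfying (D1)–(D3).*

We do not claim that the exponents $1/4$, $3/10$ and $3/5$ are the best possible. We also do not determine the order of $\hat h$ when $\theta=\tau^*$, or treat bounded $N$.

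## 4 Size of the effect

The constant $\tau^*$ does not depend on the scale of the kernel. It equals $1/2$ for the uniform kernel and about $0.354$ for the truncated Gaussian kernel of Volgushev and Dette (2013).

For the latter kernel, the table gives the extreme values of the two limits in (3.3) over the class in Theorem 3.3. Each entry shows the bandwidth ratio followed by the loss ratio. The values are computed from $\varrho=1-\tau p/\tau^*$ and are not simulation results.

| $p$ | $\tau=0.25$ | $\tau=0.5$ | $\tau=0.75$ |
|---|---|---|---|
| 0.25 | 0.96; 1.00 | 0.92; 1.01 | 0.86; 1.04 |
| 0.45 | 0.93; 1.01 | 0.82; 1.07 | 0.54; 1.50 |
| 0.65 | 0.88; 1.03 | 0.61; 1.35 | rate can be lost |
| 0.85 | 0.83; 1.06 | rate can be lost | rate can be lost |

Under (3.2), the selector is thus nearly optimal when left censoring is light or the quantile level is low.

The simulation models of Volgushev and Dette (2013) do not satisfy our assumptions. However, $P(R<L)$ is about $0.002$ in their first model and is zero in all three versions of their second. One would therefore not expect their simulations to reveal the effect.

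## Appendix A: Proofs

Throughout, $c$ and $C$ are positive constants not depending on $n$, $h$ or any index. Put $a_h=h^2+(nh)^{-1/2}$. For $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$, the ratio $a_h^2/M_n(h)$ is bounded above and below, and
$$n^{-2/5}\le a_h\le2n^{-\varepsilon/2},\qquad n^{-1}\le ha_h^2. \tag{A.1}$$

**The design.** By Bernstein's inequality and a union bound, with probability tending to one all intervals $I\subset[0,1]$ satisfy
$$\big|\#\{i:X_i\in I\}-n|I|\big|\le C\big(\sqrt{n|I|\log n}+\log n\big).$$
We condition on such a design. The $O_i$ are then independent with laws $P_{X_i}$, and all bounds below are uniform over these designs.

Every block has length $\ell(1+o(1))$. After shifting and rescaling by $\ell$, its empirical distribution function converges uniformly to that of the uniform law on $[0,1]$. We denote the mean of the covariates in $\mathcal B_k$ by $\bar x_k$.

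Let $W_{ji}$ be the local linear weight of observation $i$ at $X_j$ when a set $\mathcal E_j$ of observations is deleted. This set will be empty, equal to $\{j\}$, or the block containing $j$. Put
$$r_h=\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{|\mathcal E_j|}{nh},\qquad K_{ji}=\frac1{nh}K\Big(\frac{X_i-X_j}h\Big).$$
Integration by parts gives
$$\sum_{i\notin\mathcal E_j}K_{ji}\Big(\frac{X_i-X_j}h\Big)^k=\int u^kK(u)\,du+O(r_h),\qquad k=0,1,2.$$
In all three cases $r_h\to0$ uniformly over the bandwidths considered. Hence
$$W_{ji}=K_{ji}\,I\{i\notin\mathcal E_j\}(1+O(r_h))\ge0,\qquad\sum_iW_{ji}=1,\qquad\sum_iW_{ji}(X_i-X_j)=0. \tag{A.2}$$

**Regularity.** By (2.1) and (D1), the density of $P_y$ has three bounded derivatives in $y$. The functions $\omega$ and $\zeta$ have bounded first and second derivatives in $x$, and $q$ is Lipschitz continuous.

Consequently $\varphi_x$ and $\xi_x$ are bounded, and they are Lipschitz in $x$ in the $L^1$ norm of Lebesgue measure on the sample space. It follows that $f,b,\ddot\pi,\sigma^2$ and $D$ are Lipschitz continuous.

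**Orders of magnitude.** An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. We write $Z\prec u$ if, for every $\eta>0$, the inequality $|Z|\le n^\eta u$ holds with overwhelming probability, uniformly in all indices. This relation is preserved under products and under maxima over polynomially many terms. For bounded $Z$ and $u\ge n^{-1}$, it implies $EZ^2\le n^\eta u^2$ for every $\eta>0$ and large $n$.

A family $Z_h$ is *negligible* if $\max_{h\in\mathcal H_n}|Z_h|/a_h^2\to0$ in probability. By (B1), either of the bounds $Z_h\prec n^{-c}a_h^2$ and $EZ_h^2\le Cn^{-c}a_h^4$ is sufficient.

### Proof of Theorem 3.1

*Step 1: the squared error.* Let $d_j$ be the error at $X_j$ of the estimate computed without $\mathcal E_j$, and write $f_j=f(X_j)$. By (A.2) and Lemma B.1,
$$d_j\prec a_h,\qquad d_j-d_j^0\prec a_h^{3/2},\qquad d_j^0=b_j+\sum_iW_{ji}e_{ji}, \tag{A.3}$$
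where
$$e_{ji}=-\frac{\xi_{X_j}(O_i)-E_{X_i}\xi_{X_j}}{f_j},\qquad b_j=-\frac1{f_j}\sum_iW_{ji}E_{X_i}\xi_{X_j}.$$
Since $E_x\xi_x=0$, a Taylor expansion and (A.2) give
$$b_j=h^2b(X_j)+O(h^3+h^2r_h),\qquad \operatorname{Var}d_j^0=\frac{\sigma^2(X_j)\int K^2+o(1)}{nhf_j^2}. \tag{A.4}$$

Moreover, $E(d_j^0)^4\le Ca_h^4$, and $d_j^0,d_{j'}^0$ are independent if $|X_j-X_{j'}|>2h$. Thus $n^{-1}\sum_{j\in J}f_j(d_j^0)^2$ has variance at most $Cha_h^4$. Together with (A.3) and (A.4), this shows that
$$\frac1{2n}\sum_{j\in J}f_jd_j^2-M_n(h)\quad\text{is negligible.} \tag{A.5}$$
The choice $\mathcal E_j=\emptyset$ proves the first part. From now on $\mathcal E_j=\{j\}$.

*Step 2: the criterion with nonrandom weight functions.* Put $q_j=q(X_j)$ and $\varphi_j=\varphi_{X_j}(Y_j)$. The identity of Knight (1998) reads
$$\lambda_j(d):=\rho_\tau(Y_j-q_j-d)-\rho_\tau(Y_j-q_j)=d\varphi_j+\int_0^d\big(I\{Y_j\le q_j+u\}-I\{Y_j\le q_j\}\big)du .$$
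Let $\omega_k=\omega(\cdot|\bar x_k)$, and let $\hat\omega_k$ be its estimate from $\mathcal B_k$. In sums over $j$, the index $k$ denotes the block containing $j$.

Set $CV_0=N^{-1}\sum_{j\in J}w_j\rho_\tau(Y_j-q_j)$. By Lemma B.1, with overwhelming probability $CV(h)-CV_0=Q_1+Q_2$, where
$$Q_1=\frac1n\sum_{j\in J}\Delta_j\omega_k(Y_j)\lambda_j(d_j),\qquad Q_2=\frac1n\sum_{j\in J}\Delta_j(\hat\omega_k-\omega_k)(Y_j)\lambda_j(d_j).$$

The variable $d_j$ does not depend on $O_j$, and $\omega_k/\omega(\cdot|X_j)=1+O(\ell)$. Integrating the $j$th summand of $Q_1$ over $O_j$ therefore gives
$$\Psi(X_j,\bar x_k)\,d_j+\tfrac12f_jd_j^2+O(\ell d_j^2+|d_j|^3).$$
Let $Z_j$ be the summand minus this integral. A superscript $(i)$ indicates that $O_i$ is replaced by an independent copy. For $i\ne j$,
$$EZ_iZ_j=E\big[(Z_i-Z_i^{(j)})(Z_j-Z_j^{(i)})\big],$$
because each of the three additional products vanishes on integration over $O_i$ or $O_j$. This type of argument for deleted estimates goes back to Rogers and Wagner (1978).

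The function $\lambda_j$ is Lipschitz, so Lemma B.1 gives $Z_j\prec a_h$ and $Z_j-Z_j^{(i)}\prec(nh)^{-1}$. The latter difference is zero if $|X_i-X_j|>h$. Hence, for every $\eta>0$ and large $n$,
$$E\Big(\frac1n\sum_{j\in J}Z_j\Big)^2\le n^\eta\Big(\frac{a_h^2}n+\frac h{(nh)^2}\Big)\le2n^\eta ha_h^4 .$$
With (A.5) we conclude that
$$Q_1-M_n(h)-Q_3\ \text{ is negligible},\qquad\text{where }\ Q_3=\frac1n\sum_{j\in J}\Psi(X_j,\bar x_k)\,d_j. \tag{A.6}$$

*Step 3: the term $Q_3$.* Under (P) this term is zero. Otherwise $\ell\le n^{-1/4-\varepsilon}$, and in particular $\ell^2\le n^{-1/10}a_h$. Since
$$\Psi(y,x)=\int\varphi_y(t)\Big\{\frac{\omega(t|x)}{\omega(t|y)}-1\Big\}F_T(dt|y),$$
we have $\Psi(X_j,\bar x_k)=\gamma_k(X_j-\bar x_k)+O(\ell^2)$ with bounded numbers $\gamma_k$. Up to an error $\prec\ell^2a_h+\ell a_h^{3/2}$, which is negligible, $Q_3$ equals
$$\frac1n\sum_{j\in J}\gamma_k(X_j-\bar x_k)b_j+\frac1n\sum_{i=1}^nG_i,\qquad G_i=\sum_{j\in J}\gamma_k(X_j-\bar x_k)W_{ji}e_{ji}.$$
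The differences $X_j-\bar x_k$ sum to zero in each block. By (A.4), the first term is
$$O(\ell^2h^2+\ell h^3+\ell h^2r_h). \tag{A.7}$$

The variables $G_i$ are independent and centered. We bound their $L^2$ norms in three stages.

- Replacing $W_{ji}$ by $K_{ji}$ changes $G_i$ by at most $C\ell r_h$.
- Replacing $e_{ji}$ by its value at the first index $j$ of the block changes $G_i$ by at most $C\ell^{3/2}$ in $L^2$. This uses $\|e_{ji}-e_{j'i}\|_2\le C\ell^{1/2}$ within a block and $\sum_jK_{ji}\le C$.
- The sum $\sum_{j\in\mathcal B_k}(X_j-\bar x_k)K_{ji}$ is bounded in absolute value by $Cm\ell$ times the oscillation of $K_{ji}$ over the block. These oscillations add up to at most $C/(nh)$, because $K$ has bounded variation.

It follows that
$$\Big\|\frac1n\sum_iG_i\Big\|_2\le Cn^{-1/2}\Big(\ell r_h+\ell^{3/2}+\frac{\ell^2}h\Big). \tag{A.8}$$
Now $r_h\le2a_h\sqrt{\log n}$, $\ n^{-1/2}\ell^{3/2}\le n^{-7/8}$ and $n^{-1/2}\ell^2/h\le n^{-2\varepsilon}/(nh)$. By (A.1), both (A.7) and (A.8) are $O(n^{-c}a_h^2)$. Thus $Q_3$ is negligible.

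*Step 4: the effect of estimating the weights.* Apply Lemma B.1 to $\mathcal B_k$, with $x=\bar x_k$ and $s=\ell$. It gives $\sup_t|\hat\omega_k-\omega_k|\prec a_\ell$ and a linear expansion with remainder $\prec a_\ell^2$. We also have
$$|\lambda_j(d_j)-\varphi_jd_j|\le|d_j|\,I\{|Y_j-q_j|\le|d_j|\}.$$
By (A.3) and Bernstein's inequality, the average of the right-hand side over $j$ is $\prec a_h^2$.

Define
$$z_k(t)=\frac1m\sum_{i\in\mathcal B_k}E_{X_i}\zeta_{\bar x_k}(t,O),\qquad \psi_{ji}=\Delta_j\varphi_j\Big\{\zeta_{\bar x_k}(Y_j,O_i)-\int\zeta_{\bar x_k}(Y_j,o)P_{X_i}(do)\Big\},$$
and $U_j=m^{-1}\sum_{i\in\mathcal B_k\setminus\{j\}}\psi_{ji}$. The omitted term $i=j$ is $O(1/m)=O(a_\ell^2)$. Hence
$$Q_2-Q_4-Q_5\prec a_\ell a_h^{3/2}+a_\ell^2a_h, \tag{A.9}$$
where
$$Q_4=\frac1n\sum_{j\in J}\Delta_j\varphi_jz_k(Y_j)\,d_j^0,\qquad Q_5=\frac1n\sum_{j\in J}U_jd_j^0 .$$

Consider $Q_4$ first. We have $\sup_t|z_k(t)|\le C\ell^2$, and the covariates in a block have empirical variance $\ell^2(1+o(1))/12$. Therefore
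$$E[\Delta_j\varphi_jz_k(Y_j)]=\frac1m\sum_{i\in\mathcal B_k}E_{X_i}\pi_{\bar x_k}+O(\ell^3)=\frac{\ell^2}{24}\big(\ddot\pi(\bar x_k)+o(1)\big).$$
The variable $d_j^0$ is independent of $O_j$, and summands whose covariates are more than $2h$ apart are independent. This gives
$$EQ_4=(\Xi+o(1))\ell^2h^2,\qquad\operatorname{Var}Q_4\le Ch\ell^4a_h^2. \tag{A.10}$$

Next consider $Q_5$. The variable $\psi_{ji}$ is centered in $O_i$, so by (2.5) and (2.6)
$$E[\psi_{ji}d_j^0]=W_{ji}E[\psi_{ji}e_{ji}]=-W_{ji}\Big\{\frac{D(\bar x_k)}{f(\bar x_k)}+O(\ell)\Big\}.$$
The total variation of $v\mapsto K(uv)$ does not depend on $u>0$. The uniform convergence of the rescaled blocks therefore implies
$$\frac1{m^2}\sum_{i\ne j\in\mathcal B_k}K\Big(\frac{X_i-X_j}h\Big)=K(0)\kappa\Big(\frac\ell h\Big)+o(1),$$
uniformly in $k$ and $h$. Since $K(0)\int_{\mathcal I}D/f=V\theta/\tau^*$, we obtain
$$EQ_5=-\frac V{nh}\Big\{\frac\theta{\tau^*}\kappa\Big(\frac\ell h\Big)+o(1)\Big\}. \tag{A.11}$$

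For the variance we use the Efron–Stein inequality $\operatorname{Var}Q_5\le\frac12\sum_iE(Q_5-Q_5^{(i)})^2$ [see Steele (1986)]. Write
$$n(Q_5-Q_5^{(i)})=\sum_{j\in J}(U_j-U_j^{(i)})d_j^0+\sum_{j\in J}U_j^{(i)}W_{ji}(e_{ji}-e_{ji}^{(i)}).$$
The difference $|U_j-U_j^{(i)}|$ is at most $C$ for $j=i$, at most $C/m$ for the other $j$ in the block of $i$, and zero otherwise. So the first sum has $L^2$ norm at most $Ca_h$.

In the second sum, $EU_j=0$ and $EU_j^2\le C/m$. The contribution of a block not containing $i$ has mean zero given all variables outside that block. Contributions of different blocks are thus orthogonal. With $s_k=\sum_{j\in\mathcal B_k}W_{ji}$, the second moment of the sum is at most
$$\frac Cm\sum_ks_k^2\le\frac C{nh},$$
because $s_k\le Cm/(nh)$ and $\sum_ks_k\le C$. Hence $\operatorname{Var}Q_5\le Ca_h^2/n\le Cha_h^4$, and $Q_5-EQ_5$ is negligible.

The bound in (A.9) and the standard deviation in (A.10) are $O(n^{-c}(a_h^2+a_\ell^2))$. Combining (A.6), Step 3 and (A.9)–(A.11) proves the second part.

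Under (3.2) we have $a_\ell^2\le C/m\le Cn^{-\varepsilon}a_h$ and $\ell^2\le n^{-1/10}a_h$. The error in (A.9) and the whole term $Q_4$ are then negligible, which proves the third part. $\Box$

### Proof of Theorem 3.3

We use the martingale representation of inverse probability weighted estimates [see Robins and Rotnitzky (1992)], once for each type of censoring. The point $x$ is fixed, expectations are conditional on $X=x$, and time is restricted to $[t_0,t_3]$.

*Right censoring.* Let $\Delta^0=I\{T\le R\}$ and consider the orthogonal martingales
$$\mathcal M_T(t)=\Delta^0I\{S\le t\}-\Lambda_T(S\wedge t),\qquad \mathcal M_R(t)=(1-\Delta^0)I\{S\le t\}-\Lambda_R(S\wedge t).$$
Put $\Phi(t)=\int_0^t\varphi\,dF_T=F_T(t)\wedge\tau-\tau F_T(t)$, and define
$$\xi^0=(1-\tau)\int_0^q\frac{d\mathcal M_T}{1-F_S},\qquad\pi^0=-\int\frac{\Phi\,d\mathcal M_R}{1-F_S},\qquad g^0=\frac{\Delta^0\varphi(S)}{1-F_R(S)}.$$
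We have $\varphi(t)(1-F_T(t))+\Phi(t)=(1-\tau)I\{t\le q\}$. Differentiation then shows that $\Phi/(1-F_S)=\alpha+\beta$ wherever $F_S<1$. These two identities give $\xi^0=g^0+\pi^0$.

*Left censoring.* For a bounded centered function $u$ of $(S,\Delta^0)$, put $\bar u(s)=E[uI\{S\le s\}]$ and
$$\mathsf Iu=\frac{I\{\delta\ne2\}\,u(Y,\Delta)}{F_L(Y)},\qquad \mathsf Ju=I\{\delta=2\}\frac{\bar u(Y)}{H(Y)}-\int_Y^\infty\frac{\bar u\,dH_2}{H^2}=\int\chi(s,O)\,d\bar u(s).$$
Clearly $g=\mathsf Ig^0$. We claim that
$$\xi=(\mathsf I+\mathsf J)\xi^0. \tag{A.12}$$
By (2.4), Fubini's theorem and $dH_1/A=d\Lambda_R$,
$$\xi=g-\frac{I\{\delta=1\}\Phi(Y)}{A(Y)}+\int\chi\,(d\Phi-d\alpha)+\alpha(t_3)-\int_Y^{t_3}\frac{d\alpha}{F_L}.$$
From $\xi^0=g^0-(1-\Delta^0)\Phi(S)/(1-F_S(S))+\alpha(S)$ we get
$$(\mathsf I+\mathsf J)\xi^0=g-\frac{I\{\delta=1\}\Phi(Y)}{A(Y)}+\frac{I\{\delta\ne2\}\alpha(Y)}{F_L(Y)}+\int\chi\,\big(d\Phi-d\alpha+d(\alpha F_S)\big).$$
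Moreover,
$$\int\chi\,d(\alpha F_S)=\frac{I\{\delta=2\}\alpha(Y)}{F_L(Y)}-\int_Y^{t_3}\frac{\alpha\,dF_L}{F_L^2}.$$
The difference of the two sides of (A.12) is therefore $\alpha(t_3)-\alpha(Y)/F_L(Y)-\int_Y^{t_3}d(\alpha/F_L)$, which is zero.

For two such functions $u,v$, Fubini's theorem and integration by parts give
$$E[\mathsf Iu\,\mathsf Iv]=E\frac{uv}{F_L(S)},\qquad E[\mathsf Ju\,\mathsf Jv]=-E[\mathsf Iu\,\mathsf Jv]=\int_{t_1}^{t_2}\frac{\bar u\bar v}{F_S}\frac{dF_L}{F_L^2}.$$
Hence $E[\mathsf Iu\,(\mathsf I+\mathsf J)v]$ and $E[(\mathsf I+\mathsf J)u\,(\mathsf I+\mathsf J)v]$ have a common value $\langle u,v\rangle$. Writing $1/F_L(S)=1+\int_S^\infty dF_L/F_L^2$, we find
$$\langle u,v\rangle=E[uv]+\int_{t_1}^{t_2}\Big\{E[uvI\{S\le s\}]-\frac{\bar u(s)\bar v(s)}{F_S(s)}\Big\}\frac{dF_L(s)}{F_L(s)^2}. \tag{A.13}$$
By (A.12), $\sigma^2=\langle\xi^0,\xi^0\rangle$ and $D=\sigma^2-E[g\xi]=\langle\pi^0,\xi^0\rangle$.

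*Evaluation.* Stop the martingales defining $\xi^0$ and $\pi^0$ at time $s$. On $\{S\le s\}$ they have reached their final values. On $\{S>s\}$ they equal $-\beta(s)$ and $\alpha(s)$, respectively. They are centered and uncorrelated, and the first has variance $(1-\tau)\beta(s)$. Therefore, at the point $s$,
$$\bar\xi^0=(1-F_S)\beta,\qquad\bar\pi^0=-(1-F_S)\alpha,$$
$$E[(\xi^0)^2I\{S\le s\}]=(1-\tau)\beta-(1-F_S)\beta^2,\qquad E[\pi^0\xi^0I\{S\le s\}]=(1-F_S)\alpha\beta .$$
Inserting these expressions in (A.13) proves (3.4).

On $[t_1,t_2]$ the functions $\beta$, $\Phi$ and $1-F_S$ are positive. Thus $\alpha(s)>0$ exactly when $F_R(s)>0$, and $D>0$ exactly when $P(R<L|X=x)>0$.

*The upper bound.* We have $\Phi\le\tau(1-\tau)$ and
$$\int_0^s\frac{d\Lambda_T+d\Lambda_R}{1-F_S}=\frac{F_S(s)}{1-F_S(s)}.$$
Consequently $\alpha\le\tau\{(1-\tau)F_S/(1-F_S)-\beta\}$, and (3.4) gives
$$D\le\tau\{\sigma^2-E(\xi^0)^2\}.$$
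Furthermore,
$$\sigma^2\le E\frac{(\xi^0)^2}{F_L(S)}<\frac{E(\xi^0)^2}{1-p}.$$
The last inequality is strict because the event $\{S>t_2\vee q\}$ has positive probability, and on it $F_L(S)=1$ and $\xi^0\ne0$. Hence $D<\tau p\,\sigma^2$ for every $x$, so that $\theta<\tau p$.

*Example 3.4 and sharpness.* Conditions (D1) and (D2) hold by construction. On the upper half of $[t_1,t_2]$ we have
$$F_S=z,\qquad \beta=\tau,\qquad \alpha=\tau(1-u_R)/u_R,$$
and $dF_L/F_L^2$ has total mass $(1-u_L)/u_L$ there. Thus (3.4) yields (3.5).

The function $\omega(\cdot|x)$ equals $1/u_L(x)$ on $[t_0,t_1]$ and $1/u_R(x)$ on $[t_2,t_3]$. Since $\varphi_x=\varphi$ does not depend on $x$,
$$E_yg_x=\Psi(y,x)=\frac{1+c_0y}{1+c_0x}\int\varphi\,dF_T=0 .$$
This proves (P) and shows that $\ddot\xi=\ddot\pi$.

By (A.12), $\xi_x$ equals $\tau(1-z)/z$ on $\{\delta=2\}$ and $\tau(1-z)/z-\tau/(u_Lz)$ on $\{\delta=1\}$. The measure $H_0(\cdot|y)$ is affine in $y$. The second derivatives of $P_y(\delta=2)$ and $P_y(\delta=1)$ are $2(1-p_0)c_Lc_Rc_0^2$ and its negative. Hence
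$$\ddot\xi=\ddot\pi=\frac{2\tau(1-p_0)c_Lc_Rc_0^2}{u_Lz}>0 .$$
It follows that $b<0$, $B>0$ and $\Xi<0$.

Finally, take $c_L=1-p$, so that $P(L>t_0|X=x)\le p$. By (3.5), $\theta\to\tau p$ as $(p_0,c_R,c_0)\to(\tau,0,0)$. For fixed $p_0$, we have $\theta\to0$ as $(c_R,c_0)\to(1,0)$. The admissible parameters form a connected set on which $\theta$ is continuous, so all intermediate values occur. $\Box$

### Proof of Theorems 3.2 and 3.5

Assume (3.2) first and write $h=uh_0$. By Theorem 3.1, uniformly on the grid,
$$\frac{CV(h)-CV_0}{Bh_0^4}=u^4+\frac4u\Big\{1-\frac\theta{\tau^*}\kappa\Big(\frac\ell{uh_0}\Big)\Big\}+o_P(1)\Big(u^4+\frac1u\Big).$$
Since $\ell/h_0\to0$, this converges to $u^4+4\varrho/u$ uniformly on compact subsets of $(0,\infty)$.

If $\varrho>0$, the expression is everywhere at least $(u^4+4\varrho/u)(1-o_P(1))$, because $\kappa\le1$. The limit has its unique minimum at $u=\varrho^{1/5}$. Together with the first part of Theorem 3.1 and $M_n(uh_0)/M_n(h_0)=(u^4+4/u)/5$, this proves (3.3).

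Asymptotic optimality is equivalent to $\hat h/h_0\to1$ in probability. By (3.3) it holds if $\theta=0$. If $\theta>0$, the limit $u^4+4\varrho/u$ has positive derivative at $u=1$, whatever the sign of $\varrho$. Then $\hat h/h_0$ avoids a neighbourhood of one with probability tending to one. The first part of Theorem 3.2 now follows from Theorem 3.3.

For the remaining assertions let $\theta>\tau^*$. In Theorem 3.5, choose $p<1$ with $\tau p>\tau^*$ and a model from Example 3.4 with $\theta>\tau^*$. Expansion (3.1) is available in both cases.

Write $h=s\ell$ and $\vartheta_n=\ell^4/(\ell^4+m^{-1})$. The normalized criterion $\Gamma_n(s)=(CV(h)-CV_0)/(\ell^4+m^{-1})$ satisfies
$$\Gamma_n(s)=\vartheta_n(Bs^4+\Xi s^2)+(1-\vartheta_n)\frac Vs\Big\{1-\frac\theta{\tau^*}\kappa\Big(\frac1s\Big)\Big\}+o_P(1)\Big(1+\vartheta_ns^4+\frac{1-\vartheta_n}s\Big).$$
It suffices to consider subsequences along which $\vartheta_n\to\vartheta\in[0,1]$. Since $\kappa(1/s)/s\le C\min(1,1/s)$, every sufficiently large fixed $s_1$ satisfies
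$$\min_{s\notin[1/s_1,\,s_1]}\Gamma_n(s)\ge c\min(\vartheta,1-\vartheta)\,s_1-C/s_1-o_P(1), \tag{A.14}$$
where $c$ and $C$ do not depend on $s_1$. We compare this with the value of $\Gamma_n$ at grid points converging to a fixed $s_0$.

- If $0<\vartheta<1$, take $s_0=1$. The limiting value is finite, while the bound (A.14) grows with $s_1$.
- If $\vartheta=0$, take $s_0$ so large that $\theta\kappa(1/s_0)>\tau^*$. The limiting value is negative.
- The case $\vartheta=1$ occurs only in Theorem 3.5, where $\Xi<0$. Take $s_0^2=-\Xi/(2B)$. The limiting value is again negative.

In each case, for $s_1$ large enough, $\hat h/\ell\in[1/s_1,s_1]$ with probability tending to one. Thus $\hat h\asymp_P\ell$, and Theorem 3.1 gives
$$ASE(\hat h)\asymp_PN^{-4}+N/n.$$
For $N\ge n^{1/4+\varepsilon}$ the second term dominates. $\Box$

### Proof of Theorem 3.6

Repeat the proof of Theorem 3.1 with $\mathcal E_j$ equal to the block containing $j$. Now $r_h=(\log n/(nh))^{1/2}+\ell/h$, which tends to zero uniformly because $h\ge\ell\log n$. Steps 1 and 2 are unchanged.

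In Step 3, the additional part $\ell/h$ of $r_h$ contributes $n^{-1/2}\ell^2/h$ to (A.8), and this term is already present. It contributes $\ell^2h$ to (A.7). Since
$$a_h^2\ge(h^4)^{2/5}(nh)^{-3/5}=hn^{-3/5}$$
and $\ell\le n^{-3/10-\varepsilon}$, this contribution is at most $n^{-2\varepsilon}a_h^2$.

In Step 4 all bounds remain valid. However, $W_{ji}=0$ when $i$ and $j$ belong to the same block, so $EQ_5=0$. As (3.2) holds, the new criterion equals $CV_0+M_n(h)(1+o_P(1))$ uniformly on the restricted grid. This grid contains points $h_0(1+o(1))$, and the assertion follows from the first part of Theorem 3.1. $\Box$

## Appendix B: Auxiliary results

For the Kaplan–Meier estimate, the representation of the jumps in the next lemma is due to Robins and Rotnitzky (1992) [see also Satten and Datta (2001)]. Remainders of the order given below were obtained by Major and Rejtő (1988). We need a version for weighted, twice censored observations.

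**Lemma B.1.** *Let $x\in\mathcal I$ and $n^{-1+\varepsilon}\le s\le n^{-\varepsilon}$. Let the $O_i$ be independent with laws $P_{X_i}$, and let the nonrandom weights in (2.2) satisfy*
$$0\le v_i\le\frac C{ns}I\{|X_i-x|\le Cs\},\qquad\sum_iv_i=1,\qquad\sum_iv_i(X_i-x)=0 .$$

1. *With overwhelming probability, the jumps of $\hat F_T$ are $v_i\Delta_i\hat\omega(Y_i)$ and sum to one. Uniformly in $t\in[t_0,t_3]$,*
$$\hat\omega(t)-\omega(t|x)\prec a_s,\qquad\hat\omega(t)-\omega(t|x)-\sum_iv_i\zeta_x(t,O_i)\prec a_s^2 .$$
2. *We have*
$$\hat q-q(x)\prec a_s,\qquad \hat q-q(x)+\frac1{f(x)}\sum_iv_i\xi_x(O_i)\prec a_s^{3/2}.$$
3. *For every $i$, we have $\hat q-\hat q^{(i)}\prec(ns)^{-1}$.*

**Proof.** Let $\nu$ be the measure with mass $v_i$ at $O_i$, and write $a=a_s$. Almost surely there are no ties. The densities of $E\nu$ and $P_x$ differ by $O(s^2)$ uniformly.

Cover $[t_0,t_3]$ by a grid of mesh $1/n$. Hoeffding's inequality at the grid points and monotonicity give $\sup_t|\hat H_k-H_k|\prec a$. By Bernstein's inequality, the largest $\hat H$-mass of a grid cell is $\prec(ns)^{-1}$.

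*A calculus of expansions.* Say that a random function $\hat U$ has the expansion $(U,u)$ if $U$ is Lipschitz, $u(t,o)$ is bounded with $E_xu(t,O)=0$, and
$$\sup_t|\nu u(t,\cdot)|\prec a,\qquad\sup_t|\hat U(t)-U(t)-\nu u(t,\cdot)|\prec a^2 .$$
The function $\hat H$ has an expansion with $u(t,O)=I\{Y\le t\}-H(t)$. Expansions are unaffected by changes of order $(ns)^{-1}$. By Taylor's formula they are preserved under smooth functions, with $u$ transformed by the chain rule.

They are also preserved under integration. Uniformly over intervals $I$, the integral $\int_I\hat U\,d\hat H_k$ differs by $\prec a^2$ from
$$\int_IU\,dH_k+\Big\{\int_IU\,d(\hat H_k-H_k)+\int_I\nu u(t,\cdot)\,dH_k(t)\Big\}+\int_I\nu u(t,\cdot)\,d(\hat H_k-H_k)(t).$$
The term in braces is the $\nu$-average of a bounded centered function. It is $\prec a$ uniformly in $I$, by integration by parts.

The last term is the integral of a bounded function with respect to $(\nu-P_x)\otimes(\nu-P_x)$. Split $\nu-P_x$ into $\nu-E\nu$ and $E\nu-P_x$. By Hoeffding's inequality, the terms containing the second part are $\prec s^2(ns)^{-1/2}+s^4$.

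What remains is a diagonal of order $\sum_iv_i^2$ and a sum $\sum_{i<j}v_iv_jk_{ij}(O_i,O_j)$, whose kernels are bounded and centered in each argument. For $r\ge2$, Burkholder's inequality gives $\|\sum_jZ_j\|_r^2\le C_r\sum_j\|Z_j\|_r^2$ for martingale differences $Z_j$. Apply it to the sum over $j$, and then, conditionally on $O_j$, to the sum over $i$. The $L^r$ norm of the double sum is at most a constant depending on $r$ times $\sum_iv_i^2\le C/(ns)$.

The last term is thus $\prec a^2$ for each $I$. Rounding the endpoints of $I$ to the grid makes the bound uniform.

*Proof of part 1.* The measures $\hat H_1$ and $\hat H_2$ are concentrated on $[t_1,t_2]$, where $H$ and $A$ are bounded away from zero. With overwhelming probability,
$$\hat F_L(t-)=\exp\Big(-\int_{[t,\infty)}\frac{d\hat H_2}{\hat H}\Big)+O\Big(\frac1{ns}\Big),$$
so $\hat F_L$ has the expansion $(F_L,-F_L\chi)$. In particular, $\hat A=\hat F_L-\hat H$ is bounded away from zero on $[t_0,t_2]$ with overwhelming probability. On this event,
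$$1-\hat F_R(t-)=\exp\Big(-\int_{[0,t)}\frac{d\hat H_1}{\hat A}\Big)+O\Big(\frac1{ns}\Big).$$
The calculus now gives $\hat\omega$ the expansion $(\omega,\zeta_x)$, with $\zeta_x$ as in (2.4).

Next we check that $\hat A=\hat F_L(1-\hat F_T)(1-\hat F_R)$. Both sides agree before the first observation. At an observation with $\delta_i\ne2$, both are multiplied by $1-v_i/\hat A(Y_i-)$. At an observation with $\delta_i=2$, both are multiplied by $\hat H(Y_i)/\hat H(Y_i-)$.

This identity and (2.2) give the formula for the jumps. Beyond $t_2$ we have $\hat A=1-\hat H$, and all observations there are uncensored. With overwhelming probability at least one of them has positive weight, and then $\hat F_T(t_3)=1$.

*Proof of part 2.* By part 1,
$$\hat F_T(t)-\tau=\int(I\{y\le t\}-\tau)\,\hat\omega(y)\,d\hat H_0(y).$$
This function has an expansion $(F_T-\tau,u)$ with $u(q,\cdot)=\xi_x$. Since $f(x)$ is bounded away from zero, it follows that $\hat q-q\prec a$. Moreover,
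$$\nu u(t,\cdot)-\nu u(q,\cdot)=\int_q^t\omega\,d(\hat H_0-H_0)+\int_q^t\nu\zeta_x(y,\cdot)\,dH_0(y).$$
By Bernstein's inequality on the grid, the right-hand side is
$$\prec\Big(\frac{|t-q|}{ns}\Big)^{1/2}+\frac1{ns}+a|t-q|,$$
uniformly in $t$. At $t=\hat q$ this is $\prec a^{3/2}$. The assertion follows from $|\hat F_T(\hat q)-\tau|\le C/(ns)$ and a Taylor expansion of $F_T$ at $q$.

*Proof of part 3.* Replacing $O_i$ changes each $\hat H_k$ by at most $C/(ns)$ in total variation. With overwhelming probability, the denominators in part 1 are bounded away from zero for both samples. The formulas above then show, in turn, that $\hat F_L$, $\hat F_R$, $\hat\omega$ and $\hat F_T$ change by at most $C/(ns)$ uniformly.

Fix a small $\eta>0$. By Bernstein's inequality, with overwhelming probability $\hat H_0$ gives mass at least $cn^\eta/(ns)$ to every interval of length $n^\eta/(ns)$ in a fixed neighbourhood of $q$. The same holds for $\hat F_T$, because $\hat\omega\ge1$. For large $n$, the two quantiles therefore differ by at most $2n^\eta/(ns)$. $\Box$
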